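# When Interaction Helps in Computing Functions of Gaussian Sources with Reconstruction Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two terminals that observe correlated Gaussian sources. Each estimates a function of both sources under squared error and must also track the other terminal's estimate. For scalar sources with correlation $0<|\rho|<1$ and arbitrary square-integrable real functions, we prove that one simultaneous exchange of messages achieves the rate region of unlimited interaction, at all distortions, if and only if both functions are affine. For affine functions we determine the region for all nonsingular vector Gaussian sources, under both constrained and common reconstruction. The scalar region has a closed form, which shows that a previously reported gain from interaction does not occur. Necessity follows from a classification of the functions that have no Wyner–Ziv rate loss. Finally, for comparing two scalar sources with a fixed number $t\ge2$ of rounds, the minimum sum rate as $D\to0$ is the $(t-1)$-fold iterated logarithm of $1/D$, up to an additive constant.

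## I. Introduction

Agents that act on estimates computed from distributed data often need to know each other's estimates. Steinberg [2] modeled this by the *common reconstruction* constraint, under which the encoder must know the decoder's output. Lapidoth, Malär and Wigger [3] introduced *constrained reconstruction*, where that output need only be known within a distortion. Both papers solve the scalar Gaussian problem with a single message.

Rezagah and Erkip [1] combined these constraints with the interactive source coding models of Kaspi [4] and of Ma and Ishwar [5]. They characterized the $t$-round region for finite alphabets, and then asked when interaction and the order of communication matter for Gaussian sources. They stated that two simultaneous messages are optimal for scalar linear functions under common reconstruction, and observed that this fails for $\mathbb I(X\ge Y)$. Their lower bound is not tight, however (see Remark 4), so it does not establish the optimality statement. Constrained reconstruction for Gaussian sources, vector sources and general nonlinear functions were not treated.

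Without reconstruction constraints, linear functions are easy. Gaussian Wyner–Ziv coding has no rate loss [6], so revealing the receiver's source to the sender gives a tight bound. With reconstruction constraints, revealing a source also removes the difficulty of agreeing, and a different converse is needed.

In this paper we answer the question of [1] through three results.

- For affine functions of nonsingular vector Gaussian sources, we find the rate region for unlimited interaction. One simultaneous exchange achieves it.
- For scalar sources with $0<|\rho|<1$, no other square-integrable real function has this property at all distortions.
- For the comparison $\mathbb I(X\ge Y)$, each round beyond the second replaces the sum rate by its logarithm, up to an additive constant, as the distortion tends to zero.

Our converse for affine functions uses Kaspi's auxiliary variables and the rotation of two independent copies, a method due to Lieb [7] and to Geng and Nair [8]. Its closest precursors are Courtade's strong entropy power inequality [9], which concerns non-interactive descriptions, and the bounds of Liu, Cuff and Verdú [10] on secret key per bit of interaction. We apply the rotation to a closed class of posterior laws that contains the posteriors of all protocols, so the number of rounds drops out. The classification of functions starts from the Gibbs form of an optimal test channel [11]. It complements Zamir's upper bounds on the Wyner–Ziv rate loss [12]. Iterated-logarithm tradeoffs are known for discrete equality and disjointness problems [13], [14], and our lower bound for comparison follows the same round-elimination strategy.

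## II. System Model

Terminals $\mathbb T_A$ and $\mathbb T_B$ observe $X^n$ and $Y^n$. The pairs $(X_i,Y_i)$ are i.i.d. zero-mean Gaussian vectors with nonsingular covariance $\Sigma$, and we write
$$\Sigma^{-1}=\begin{pmatrix}J_X&-C\\-C^{T}&J_Y\end{pmatrix}.$$
Terminal $\mathbb T_k$, $k=A,B$, wants $Z_{k,i}=f_k(X_i,Y_i)$, where $E|Z_k|^2<\infty$. Logarithms are natural and rates are in nats.

In a *$t$-round code* the terminals alternately send finite-valued messages $M_1,\dots,M_t$. Either terminal may start. Each message is a function of the sender's source block and the earlier messages. In a *simultaneous code* there are two messages, $M_1=\phi_1(X^n)$ and $M_2=\phi_2(Y^n)$. The rate of a message is $1/n$ times the logarithm of its alphabet size, and $R_k$ is the total rate sent by $\mathbb T_k$.

From its own source and the messages, $\mathbb T_k$ forms an estimate $\hat Z_k^n$ of its function and an estimate $\hat W_k^n$ of the other terminal's output. We require
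$$\frac1n\sum_i E|Z_{A,i}-\hat Z_{A,i}|^2\le D_A,\qquad \frac1n\sum_i E|Z_{B,i}-\hat Z_{B,i}|^2\le D_B, \tag{1}$$
$$\frac1n\sum_i E|\hat Z_{A,i}-\hat W_{B,i}|^2\le D_{AB},\qquad \frac1n\sum_i E|\hat Z_{B,i}-\hat W_{A,i}|^2\le D_{BA}. \tag{2}$$

Let $\mathbf D=(D_A,D_B,D_{AB},D_{BA})\in[0,\infty)^4$. A rate pair is *achievable* if, for every $\epsilon>0$ and all large $n$, some code meets the rates and distortions within $\epsilon$. The region of achievable pairs is $\mathcal R_{\rm sim}(\mathbf D)$ for simultaneous codes. It is $\mathcal R_\infty(\mathbf D)$ when $t$ is unrestricted and may grow with $n$.

The common-reconstruction regions $\mathcal R^{CR}_{\rm sim}(D_A,D_B)$ and $\mathcal R^{CR}_\infty(D_A,D_B)$ replace (2) by
$$\Pr(\hat Z_A^n\ne\hat W_B^n)\le\epsilon,\qquad \Pr(\hat Z_B^n\ne\hat W_A^n)\le\epsilon .$$
For either class of codes,
$$\mathcal R^{CR}(D_A,D_B)\subseteq\mathcal R(D_A,D_B,0,0). \tag{3}$$
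To see this, project all outputs onto a ball of radius $m$. Any increase in (1) vanishes as $m\to\infty$, and the distortions in (2) become at most $4m^2\epsilon$.

## III. Main Result

In this section we state which functions can be computed optimally without interaction.

**Theorem 1.** *Let $X$ and $Y$ be scalar with correlation coefficient $0<|\rho|<1$, and let $f_A,f_B$ be real-valued and square-integrable. The following are equivalent.*

1. *Both $f_A$ and $f_B$ are affine almost everywhere.*
2. *$\mathcal R_{\rm sim}(\mathbf D)=\mathcal R_\infty(\mathbf D)$ for all $\mathbf D$.*
3. *$\mathcal R^{CR}_{\rm sim}(D_A,D_B)=\mathcal R^{CR}_\infty(D_A,D_B)$ for all $D_A,D_B$.*

*When they fail, two sequential messages already achieve a pair outside the simultaneous region, for suitable distortions.*

*Proof.* Statement 1 implies the other two by Theorem 2 in Section IV. The remaining assertions are proved in Section V. ∎

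**Remark 1.** No continuity of the functions is assumed. The theorem concerns the whole rate region. It does not assert that every non-affine function has a gain in minimum sum rate.

## IV. Linear Functions

Here the sources and functions may be vectors. Additive constants play no role, so let $Z_k=\alpha_kX+\beta_kY$ for matrices $\alpha_k,\beta_k$. For a matrix $L$ and a positive definite $K$, write $\|L\|_K^2=\operatorname{tr}(LKL^T)$.

**Theorem 2.** *For these functions, $\mathcal R_{\rm sim}(\mathbf D)=\mathcal R_\infty(\mathbf D)$. This region consists of the pairs satisfying*
$$R_A\ge\frac12\log\frac{\det P}{\det J_X},\qquad R_B\ge\frac12\log\frac{\det Q}{\det J_Y} \tag{4}$$
*for some $P\succeq J_X$, $Q\succeq J_Y$ and matrices $F_A,F_B$ such that*
$$\begin{aligned}
\|(\alpha_A-F_A,\ \beta_A)\|_K^2&\le D_A,&\qquad \|F_A\|^2_{P^{-1}}&\le D_{AB},\\
\|(\alpha_B,\ \beta_B-F_B)\|_K^2&\le D_B,& \|F_B\|^2_{Q^{-1}}&\le D_{BA},
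\end{aligned} \tag{5}$$
*where*
$$K=\begin{pmatrix}P&-C\\-C^T&Q\end{pmatrix}^{-1}. \tag{6}$$
*Both common-reconstruction regions are obtained by setting $F_A=F_B=0$.*

*Proof.* See Appendix I. ∎

**Remark 2.** The two simultaneous messages can be cut into pieces and sent in any order. Hence a vector of per-round rates is achievable exactly when its two directional sums lie in this region.

**Remark 3.** Suppose instead that $Y=HX+N$, where $N$ is nonsingular Gaussian noise independent of $X$, and $X$ is any zero-mean vector with finite covariance and finite differential entropy. Appendix I also shows that (4)–(5) remains achievable by a simultaneous code. It remains an outer bound for unlimited interaction once the bound on $R_A$ is lowered by $\frac12\log\det(2\pi eJ_X^{-1})-h(X|Y)$.

**Corollary 1.** *Let the sources and functions be scalar, with unit source variances and correlation $|\rho|<1$. Put $r_k=e^{2R_k}$ and $\delta_j=D_j/(1-\rho^2)$ for $j\in\{A,B,AB,BA\}$. A nonnegative rate pair is achievable if and only if*
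$$\delta_A\ge\frac{\beta_A^2}{r_B}+\frac{\big[\,|\alpha_A+\rho\beta_A/r_B|-\sqrt{r_A\delta_{AB}}\,\big]_+^2}{r_A-\rho^2/r_B},$$
$$\delta_B\ge\frac{\alpha_B^2}{r_A}+\frac{\big[\,|\beta_B+\rho\alpha_B/r_A|-\sqrt{r_B\delta_{BA}}\,\big]_+^2}{r_B-\rho^2/r_A}.$$

*Proof.* Conditions (5) weaken as $P$ and $Q$ grow, so take $P=r_A/(1-\rho^2)$ and $Q=r_B/(1-\rho^2)$. Then
$$K=\frac{1-\rho^2}{r_Ar_B-\rho^2}\begin{pmatrix}r_B&\rho\\ \rho&r_A\end{pmatrix}.$$
After completing the square, the first line of (5) reads
$$\frac{\beta_A^2}{r_B}+\frac{(\alpha_A+\rho\beta_A/r_B-F_A)^2}{r_A-\rho^2/r_B}\le\delta_A,\qquad F_A^2\le r_A\delta_{AB}.$$
Minimize over $F_A$. The second line is symmetric. ∎

**Remark 4.** Take $f_A$ constant and $f_B=X$, and let $r=r_Ar_B$. The region becomes
$$\delta_B\ge\frac1{r_A}+\frac{\big[\,|\rho|/\sqrt{r_A}-\sqrt{r\,\delta_{BA}}\,\big]_+^2}{r-\rho^2}.$$
At $R_B=0$ this gives the Gaussian formulas of [2] and [3]. For a fixed sum rate the right side decreases in $r_A$, so it is optimal for $\mathbb T_B$ to stay silent. The interactive sum rate therefore equals the one-way rate, contrary to [1, Fig. 2]. The bounds in [1, Theorem 2] contain error covariances restricted only by the Cauchy–Schwarz inequality, and not all the resulting points are achievable.

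## V. Nonlinear Functions

In this section the sources are scalar. We first complete the proof of Theorem 1, and then measure the value of each round for the comparison function.

For $Z=f(X,Y)$ and $D>0$, define the Wyner–Ziv function [6], [15] and the conditional rate-distortion function:
$$R_{WZ}(D)=\inf\{I(X;U|Y):\ U-X-Y,\ E\operatorname{Var}(Z|U,Y)\le D\},$$
$$R_c(D)=\inf\{I(X;\hat Z|Y):\ E(Z-\hat Z)^2\le D\}.$$
Both are finite, since $X$ can be finely quantized. Both are convex, hence continuous, and $R_{WZ}\ge R_c$.

**Theorem 3.** *Let $0<|\rho|<1$ and let $f$ be real and square-integrable. If*
$$f(x,y)=b(y)x+c(y)\quad\text{a.e., with } |b| \text{ constant}, \tag{7}$$
*then $R_{WZ}=R_c$. For every other $f$, $R_{WZ}(D)>R_c(D)$ for all sufficiently small $D>0$.*

*Proof.* See Appendix II. ∎

*Completion of the proof of Theorem 1.* Suppose that $f=f_B$ is not affine; the case of $f_A$ is the same.

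The function $f$ cannot have both the form (7) and the corresponding form with $x$ and $y$ exchanged. If it did, subtracting $f(x,\cdot)$ from $f(x',\cdot)$ for typical $x\ne x'$ would show that $b$ is affine. Having constant modulus, $b$ would be constant, and then $c$ would be affine too.

Take $\mathbf D=(EZ_A^2,D,0,0)$. The constraints for $f_A$ are met by outputting zero, and both terminals must estimate $f$ within distortion $D$. Exchanging the terminals if necessary, assume that $f$ is not of the form (7). By Theorem 3, for small $D$ we can choose $R_c(D)<R_A<R_{WZ}(D)$.

In a simultaneous code, the estimate at $\mathbb T_B$ is a function of $(M_1,Y^n)$. The Wyner–Ziv converse, with auxiliaries $(M_1,Y^{i-1},Y_{i+1}^n)$, shows that $M_1$ needs rate $R_{WZ}(D)$. So no pair with our value of $R_A$ lies in $\mathcal R_{\rm sim}(\mathbf D)$.

For the sequential code, choose a finite-valued $\hat Z$ with $I(X;\hat Z|Y)<R_A$ and distortion below $D$. Let $[X]_m,[Y]_m$ be refining finite quantizations that generate the Borel sets. By martingale convergence, the test channel $P_{\hat Z|[X]_m[Y]_m}$ has distortion below $D$ and $I([X]_m;\hat Z\,|\,[Y]_m)<R_A$ for large $m$. Let $\mathbb T_B$ send its quantized block, at a finite rate $R_B$, and let $\mathbb T_A$ reply with a conditional rate-distortion code. The reconstruction depends only on the messages, so $(R_A,R_B)\in\mathcal R_\infty^{CR}$. By (3), statements 2 and 3 both fail. ∎

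We now turn to the example of [1]. Write $\log^{(s)}$ for the $s$-fold iterated logarithm.

**Theorem 4.** *Let $(X,Y)$ be a nonsingular bivariate Gaussian pair, $f_A=f_B=\mathbb I(X\ge Y)$ and $D_A=D_B=D$. For each fixed $t\ge2$, the minimum $t$-round sum rate with common reconstruction is*
$$\log^{(t-1)}(1/D)+O(1)\qquad\text{as } D\to0 .$$
*With unlimited rounds the minimum sum rate stays bounded.*

*Proof. Achievability.* Fix integers $k_1\le\dots\le k_{t-1}$. The first speaker names the dyadic cell of length $2^{-k_1}$ containing its sample, which has entropy $k_1\log2+O(1)$. In round $j\ge2$, if the comparison is undecided, the speaker says whether its sample is below, above or inside the last named cell. If it is inside and $j<t$, the speaker names its own subcell of length $2^{-k_j}$.

The comparison is undecided after round $j$ with probability $O(2^{-k_{j-1}})$, because $X-Y$ has a bounded density. The subcell in round $j$ thus contributes conditional entropy $O(k_j2^{-k_{j-1}})$. The ternary symbol contributes at most $\log3$ times the probability that it is sent.

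Choose $k_{t-1}=\log_2(1/D)+O(1)$ so that the error probability is at most $D$, and set $k_{j-1}=\lceil\log_2k_j\rceil$. The total entropy is $\log^{(t-1)}(1/D)+O(1)$. If instead $k_j=j$ and $t$ grows, the total entropy is bounded. Lossless block coding of each round attains these entropies, and the outputs are computed from the messages alone.

*Converse.* An *$s$-message protocol* consists of variables $U_1,\dots,U_s$, each generated by the speaker from its own sample and the earlier messages. The receiver of $U_s$ then guesses $f$. For $s=0$, one terminal guesses from its own sample. Let $\Lambda_s(z)$ be the infimum of
$$I(X,Y;U^s)+z\Pr(\text{error})$$
over such protocols. Let $\Lambda_s^0(z)$ be the same quantity for independent sources with a common atomless law. By a monotone change of variables and symmetry, $\Lambda^0_s$ depends neither on that law nor on who starts. Also $\Lambda_0^0(z)=z/4$. We claim that
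$$\Lambda_s(z)\ge\log\Lambda^0_{s-1}(z)-O(1). \tag{8}$$

Say $\mathbb T_A$ starts, and let $\gamma$ be the law of $X$. Append $\lfloor X\rfloor$ to $U_1$, at a cost of $O(1)$, and condition on $U_1$. Then $X$ has a density $k$ with respect to $\gamma$, supported on some $[j,j+1)$. On $[j,j+1)^2$ the conditional density of $Y$ given $X$, with respect to $\gamma$, is at least $c_j=e^{-c(1+j^2)}$ for a constant $c$. The density of $(X,Y)$ with respect to $\gamma\times\gamma$ is therefore at least
$$c_j\min\{k(x),k(y)\}=c_j\int_0^\infty\mathbb I(k(x)>\theta)\,\mathbb I(k(y)>\theta)\,d\theta .$$
Put $G(\theta)=\gamma(k>\theta)$. The conditional law is thus a mixture that contains i.i.d. atomless pairs with total weight $c_j\int G^2$.

The cost of the remaining protocol is nonnegative and concave in the input law. It is therefore at least $L\int G^2$, where $L=c_j\Lambda^0_{s-1}(z)$. The first message costs $\int k\log k\,d\gamma=1+\int G(\theta)\log\theta\,d\theta$. Since $\int G=1$, the two costs add to at least
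$$1+\log L+\int_0^\infty\Big(G\log\frac\theta L+LG^2\Big)d\theta\ \ge\ 1+\log L-\int_0^L\frac{\log^2(\theta/L)}{4L}\,d\theta=\log L+\frac12 .$$
Averaging over $U_1$ gives (8). The bound applies in particular to independent standard Gaussians, so induction yields $\Lambda_s(z)\ge\log^{(s)}z-O(1)$.

In a $t$-round code, the sender of $M_t$ forms its estimate from its own source and the first $s=t-1$ messages. Take $\tau$ uniform on $\{1,\dots,n\}$, $U_1=(\tau,M_1,X^{\tau-1},Y_{\tau+1}^n)$ and $U_j=M_j$ for $2\le j\le s$. These form a protocol for $(X_\tau,Y_\tau)$ [4], [5]. By Lemma 1 of Appendix I, the estimate is conditionally independent of the other source given $U^s$ and the terminal's own sample. Rounding it shows that the best guess errs with probability at most $4(D+\epsilon)$. By the same lemma, the sum rate is at least
$$I(X;U^s|Y)+I(Y;U^s|X)\ \ge\ I(X,Y;U^s)-I(X;Y).$$
Letting $\epsilon\to0$ gives the lower bound $\Lambda_s(1/D)-4-I(X;Y)$. ∎

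## VI. Conclusion

We have shown that, for correlated scalar Gaussian sources under reconstruction constraints, one simultaneous exchange achieves the whole rate region at all distortions exactly for affine functions. For those functions we found the region in every dimension. For the comparison function, no fixed number of rounds keeps the sum rate bounded as the distortion vanishes. The corresponding classifications for vector sources, and for the sum rate alone, remain open.

## Appendix I: Proof of Theorem 2

### A. Achievability

Let $U=(U_1,U_2)$, where
$$U_1=(P-J_X)^{1/2}X+N_1,\qquad U_2=(Q-J_Y)^{1/2}Y+N_2$$
and $N_1,N_2$ are independent standard Gaussian noises. Then $\operatorname{Cov}(X,Y|U)=K$. Set
$$\hat Z_A=E[Z_A|U]+F_A(X-E[X|U]),\qquad \hat W_B=E[\hat Z_A|Y,U],$$
and define $\hat Z_B,\hat W_A$ symmetrically. These linear decoders have the distortions in (5), because $\operatorname{Cov}(X|Y,U)=P^{-1}$ and $\operatorname{Cov}(Y|X,U)=Q^{-1}$.

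We use the standard quantize-and-bin result, which follows from the covering, Markov and packing lemmas [16, Chs. 11–12]. For finite alphabets with $U_1-X-Y-U_2$, simultaneous messages of rates above $I(X;U_1|Y)$ and $I(Y;U_2|X)$ give both terminals, with probability tending to one, the same pair $(U_1^n,U_2^n)$, jointly typical with the sources.

Apply it to finite quantizations of the sources, passed through the above test channels and quantized again. By the Gaussian maximum-entropy bound, the required rates are at most those in (4), up to terms that vanish as the quantizers converge in $L^2$. Apply the linear decoders to the quantized variables. Their outputs are bounded, so coding failures contribute vanishing distortion, and the distortions converge to those in (5). When $F_A=F_B=0$, the outputs depend only on the codewords, which gives common reconstruction. This argument uses only the covariance of the sources.

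### B. A Gaussian comparison lemma

Let $V=(X,O_A,Y,O_B)$, where $O_k$ collects the outputs of $\mathbb T_k$, and let $\xi=(X,Y)$. In this subsection $V$ has finite second moments, but $\xi$ need not have the source law.

Call a probability law *coupled* if it has the form
$$e^{x^TCy}\,\mu_A(dx,do_A)\,\mu_B(dy,do_B)$$
for some $\sigma$-finite measures $\mu_A,\mu_B$. Call $(V,U)$ *admissible* if the conditional law of $V$ given $U$ is almost surely coupled. In that case, $O_A-X-Y-O_B$ is a Markov chain given $U$. Write
$$m(V,U)=E|\xi-E[\xi|U]|^2 .$$

Conditional differential entropies take values in $[-\infty,\infty)$. They can be written as
$$h(X|T)=E[-\log g_0(X)]-D(P_{XT}\,\|\,g_0\times P_T),\qquad g_0(x)\propto e^{-|x|}, \tag{9}$$
and obey the usual chain rule.

**Lemma 1.** *Suppose that, given $M$, the law of $V^n$ is $\exp(\sum_ix_i^TCy_i)$ times the product of a measure in $(x^n,o_A^n)$ and a measure in $(y^n,o_B^n)$. Let $\tau$ be an independent uniform index and $U=(\tau,M,X^{\tau-1},Y_{\tau+1}^n)$. Then $(V_\tau,U)$ is admissible, and*
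$$h(X_\tau|Y_\tau,U)\ge\tfrac1nh(X^n|Y^n,M),\qquad h(Y_\tau|X_\tau,U)\ge\tfrac1nh(Y^n|X^n,M).$$

*Proof.* Fix $M$ and $\tau=i$. Disintegrate the first measure along $x^{i-1}$ and the second along $y_{i+1}^n$. Once these are fixed, the factors $e^{x_j^TCy_j}$ with $j>i$ involve only free variables of $\mathbb T_A$. Those with $j<i$ involve only free variables of $\mathbb T_B$. Absorb them into the two measures and integrate out all coordinates other than the $i$th. The result is coupled.

For the first inequality, expand $h(X^n|Y^n,M)=\sum_ih(X_i|X^{i-1},Y^n,M)$ and drop $Y^{i-1}$ from the conditioning. For the second, expand in the reverse order and drop $X_{i+1}^n$. ∎

**Lemma 2.** *Let $(V_n,U_n)$ be admissible with $\sup_nE|V_n|^2<\infty$. There are a subsequence and an admissible $(V,U)$ such that $V_n\to V$ in law and*
$$h(X|Y,U)\ge\limsup h(X_n|Y_n,U_n),\qquad h(Y|X,U)\ge\limsup h(Y_n|X_n,U_n),$$
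$$m(V,U)\le\liminf m(V_n,U_n).$$
*If every $(X_n,Y_n)$ has the source law and $U_n-X_n-Y_n$, then $U-X-Y$.*

*Proof.* Replace $U_n$ by the conditional law of $V_n$ given $U_n$. This changes none of the quantities and makes $U_n$ a random element of the Polish space of probability measures.

The laws of $U_n$ are tight. Indeed, choose compact sets $B_j$ with $\Pr(V_n\notin B_j)\le\epsilon4^{-j}$ for all $n$ and $j\ge1$. Then $U_n$ lies in the compact set $\{\mu:\mu(B_j^c)\le2^{-j}\ \forall j\}$ with probability at least $1-\epsilon$. Pass to a subsequence with $U_n\to U$ in law, and draw $V$ from $U$. Testing against products of bounded continuous functions shows that $(V_n,U_n)\to(V,U)$ in law.

A law $\mu$ is coupled exactly when $\nu=e^{-x^TCy}\mu$ is a product measure. Equivalently,
$$\nu(\varphi\otimes\psi)\,\nu(\varphi'\otimes\psi')=\nu(\varphi\otimes\psi')\,\nu(\varphi'\otimes\psi)$$
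for all continuous compactly supported $\varphi,\varphi'$ in $(x,o_A)$ and $\psi,\psi'$ in $(y,o_B)$. These conditions are weakly closed, so $(V,U)$ is admissible. The condition that the $(x,y)$-marginal of $\mu$ equals $\mu_X(dx)p(y|x)dy$ is also weakly closed, which proves the last assertion.

In (9), the expectation converges by uniform integrability and the divergence is lower semicontinuous. This gives the entropy bounds. Finally, $m(V,U)$ is the mean of $\frac12\iint|\xi-\xi'|^2\,dU\,dU$, a nonnegative lower semicontinuous function of $U$. ∎

**Lemma 3.** *Let $(V,U)$ be admissible, with $h(X|Y,U)$ and $h(Y|X,U)$ finite. There are a positive definite $K$ of the form (6) and matrices $G_A,G_B$ with the following property. If $(X^*,Y^*)\sim\mathcal N(0,K)$ and $V^*=(X^*,G_AX^*,Y^*,G_BY^*)$, then*
$$EV^*V^{*T}\preceq EVV^T,\qquad h(X^*|Y^*)\ge h(X|Y,U),\qquad h(Y^*|X^*)\ge h(Y|X,U).$$

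*Proof.* Consider all admissible pairs whose second-moment matrix is at most $EVV^T$ and whose two entropies are at least those of $(V,U)$. By Lemma 2 and Fatou's lemma, one of them minimizes $m$. It suffices to prove the lemma for this minimizer, which we again call $(V,U)$.

*Step 1: rotation.* Take independent copies $(V_1,U_1)$ and $(V_2,U_2)$. Put $M=(U_1,U_2)$ and
$$V_+=V_1\cos\theta+V_2\sin\theta,\qquad V_-=-V_1\sin\theta+V_2\cos\theta .$$
The rotation acts separately on the variables of the two terminals. It preserves $x_1^TCy_1+x_2^TCy_2$, the matrix $V_1V_1^T+V_2V_2^T$, and the joint conditional entropies. Hence Lemma 1, applied to $(V_+,V_-)$, produces another pair in our class. Its value of $m$ is
$$\tfrac12E|\xi_+-E[\xi_+|M,Y_-]|^2+\tfrac12E|\xi_--E[\xi_-|M,X_+]|^2 .$$
With conditioning on $M$ alone, this expression equals $m(V,U)$. By minimality, the extra conditioning cannot reduce either term. Applying the same argument in the order $(V_-,V_+)$, we obtain
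$$E[\xi_+|M,Y_-]=E[\xi_+|M]=E[\xi_+|M,X_-]. \tag{10}$$

*Step 2: Gaussian marginals.* This is a regression argument of the kind used in [17]. For almost every value of $M$, (10) holds for all $\theta=1/j$, $j\ge 1$. Condition on such a value and center $\xi_1,\xi_2$. Let $\chi_l(\omega)=Ee^{i\omega^TX_l}$ and $g_l(\omega)=E[\xi_le^{i\omega^TX_l}]$. By (10), $E[\xi_+e^{i\omega^TX_-}]=0$, that is,
$$\cos\theta\;g_1(-\omega\sin\theta)\,\chi_2(\omega\cos\theta)+\sin\theta\;\chi_1(-\omega\sin\theta)\,g_2(\omega\cos\theta)=0 .$$
Divide by $\sin\theta$ and let $\theta\to0$. This gives
$$g_2(\omega)=i\,E[\xi_1X_1^T]\,\omega\,\chi_2(\omega). \tag{11}$$
The same identity holds with $Y$ in place of $X$.

By Fubini's theorem, fix a value of $U_1$ for which both identities hold for almost every $U_2$. Let $K$ be the covariance of $\xi_1$ at that value, with blocks $K_X,K_{XY},K_{YX},K_Y$. The $X$-component of (11) says $\nabla\chi_2=-K_X\omega\chi_2$, so $X_2\sim\mathcal N(0,K_X)$. The matrix $K_X$ is nonsingular because $h(X|U)>-\infty$. The $Y$-component says that $Y_2-K_{YX}K_X^{-1}X_2$ is orthogonal to every $e^{i\omega^TX_2}$, so $E[Y_2|X_2]=K_{YX}K_X^{-1}X_2$. The symmetric statements hold for $Y_2$.

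Thus, given almost every value of $U$, the pair $(X,Y)$ has covariance $K$, nonsingular Gaussian marginals, and affine regressions.

*Step 3: joint Gaussianity.* Given $U$, the law of $(X,Y)$ is $e^{x^TCy}\nu_A(dx)\nu_B(dy)$. The function $N(x)=\int e^{x^TCy}\nu_B(dy)$ is finite for Lebesgue-almost every $x$. By convexity it is finite everywhere, and it is then smooth. Moreover,
$$\nabla\log N(x)=C\,E[Y|X=x],$$
which is affine. So $\log N$ is a polynomial of degree at most two. Since $N\nu_A$ is the Gaussian law of $X$, the density of $\nu_A$ is the exponential of such a polynomial. The same holds for $\nu_B$. Hence $(X,Y)$ is jointly Gaussian given $U$, and $K$ has the form (6).

*Step 4: linear outputs.* Put $(X^*,Y^*)=\xi-E[\xi|U]$. This vector is $\mathcal N(0,K)$ and independent of $U$, which gives the entropy statements. Let $G_A=E[O_AX^{*T}]K_X^{-1}$, and define $G_B$ symmetrically.

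The residual $O_A-G_AX^*$ is orthogonal to $X^*$. It is also orthogonal to $Y^*$, because the Markov chain gives $E[Y^*|O_A,X,U]=K_{YX}K_X^{-1}X^*$. Likewise $O_B-G_BY^*$ and $E[\xi|U]$ are orthogonal to both $X^*$ and $Y^*$. So $V-V^*$ is orthogonal to $V^*$, and $EV^*V^{*T}\preceq EVV^T$. ∎

### C. Converse

Consider any code, with transcript $M$. Each event $\{M=m\}$ is a product set in $(x^n,y^n)$. The source density is $\exp(\sum_ix_i^TCy_i)$ times a product, and each terminal's outputs depend only on its source and $M$. So Lemma 1 applies. Given $Y^n$, the transcript is determined by the messages of $\mathbb T_A$, so
$$h(X^n|Y^n,M)\ge n\big(h(X|Y)-R_A-\epsilon\big).$$
The symmetric bound holds for $Y^n$.

Constraints (1)–(2) bound the second moments of all outputs. Let $\epsilon\to0$ and apply Lemmas 1 and 2. We obtain an admissible $(V,U)$ in which $(X,Y)$ has the source law, the four distortions are at most $\mathbf D$, and
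$$h(X|Y,U)\ge h(X|Y)-R_A,\qquad h(Y|X,U)\ge h(Y|X)-R_B .$$

Now apply Lemma 3. From $K\preceq\Sigma$ we get $K^{-1}\succeq\Sigma^{-1}$, hence $P\succeq J_X$ and $Q\succeq J_Y$. The entropy bounds give
$$R_A\ge h(X|Y)-\tfrac12\log\det(2\pi eP^{-1}),\qquad R_B\ge h(Y|X)-\tfrac12\log\det(2\pi eQ^{-1}), \tag{12}$$
which is (4).

Each distortion has the form $E|LV|^2$ for a matrix $L$, so it does not increase when $V$ is replaced by $V^*$. In $V^*$ we have $\hat Z_A=F_AX^*$ for some $F_A$, and $\hat W_B$ is a function of $Y^*$. Since $\operatorname{Cov}(X^*|Y^*)=P^{-1}$, the first line of (5) follows. The second line is symmetric. For common reconstruction, use (3) and note that $D_{AB}=D_{BA}=0$ forces $F_A=F_B=0$.

For the sources of Remark 3, the density has the same product form with $C=H^T\operatorname{Cov}(N)^{-1}$, and $-C$ is again the off-diagonal block of $\Sigma^{-1}$. So (12) still holds, with $h(Y|X)=\frac12\log\det(2\pi eJ_Y^{-1})$. ∎

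## Appendix II: Proof of Theorem 3

Under (7), estimating $f$ is equivalent to estimating $|b|X$, for which there is no rate loss [6].

For the other direction, normalize the sources to unit variance and suppose that $R_{WZ}(D_n)=R_c(D_n)$ for some $D_n\downarrow0$. We must prove (7). If $Z$ is a function of $Y$, it holds with $b=0$. So assume $D_n<E\operatorname{Var}(Z|Y)$ for all $n$. We omit the index $n$ where convenient.

*Step 1: an optimal test channel has Gibbs form.* The infimum defining $R_{WZ}(D)$ is attained. To see this, apply Lemma 2 to a minimizing sequence, with $O_B=E[Z|U,Y]$ and no $O_A$. The bound $E(Z-O_B)^2\le D$ passes to the limit, since the law of $(X,Y)$ is fixed and $f$ can be approximated in $L^2$ by bounded continuous functions. In the limit $X-(U,Y)-O_B$, so $E\operatorname{Var}(Z|U,Y)\le D$.

Let $U$ be optimal and $g(u,y)=E[Z|U=u,Y=y]$. Since $D<E\operatorname{Var}(Z|Y)$, we have $R_c(D)=I(X;U|Y)>0$. So $R_c$ has a subgradient $-\lambda<0$ at $D$.

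As $I(X;U)\le I(X;U|Y)+I(X;Y)<\infty$, the law $P_{U|X=x}$ has a density $k(u,x)$ with respect to $P_U$. Let $q(y|u)=E[p(y|X)\,|\,U=u]$, which is positive, and define
$$N(x,y)=\int e^{-\lambda(f(x,y)-g(u,y))^2}P_{U|Y=y}(du),$$
$$P^*(du|x,y)=\frac{e^{-\lambda(f(x,y)-g(u,y))^2}}{N(x,y)}\,P_{U|Y=y}(du).$$
Direct substitution gives
$$I(X;U|Y)+\lambda E(Z-g(U,Y))^2=E[-\log N]+E\,D\big(P_{U|X}\,\|\,P^*(\cdot|X,Y)\big).$$
The left side is at most $R_c(D)+\lambda D$. On the other hand, draw $U^*$ from $P^*$ and put $\hat Z=g(U^*,Y)$. Since $I(X;\hat Z|Y)\le E\,D(P^*\|P_{U|Y})$,
$$R_c(D)+\lambda D\le I(X;\hat Z|Y)+\lambda E(Z-\hat Z)^2\le E[-\log N].$$
The divergence term therefore vanishes. For almost every $(u,x,y)$, under the product of $P_U$ and Lebesgue measure,
$$k(u,x)=\frac{q(y|u)\,e^{-\lambda(f(x,y)-g(u,y))^2}}{p(y)\,N(x,y)}. \tag{13}$$

*Step 2: separation of variables.* Take logarithms in (13), and then differences in both $u$ and $x$. Almost everywhere,
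$$2\lambda\big(f(x,y)-f(x',y)\big)\big(g(u,y)-g(u',y)\big)=\log\frac{k(u,x)k(u',x')}{k(u,x')k(u',x)}. \tag{14}$$
The right side does not involve $y$. It is not almost everywhere zero, since $U$ and $X$ are dependent. By Fubini's theorem, fix $u,u',x'$ such that (14) holds for almost every $(x,y)$ and its right side, call it $\varphi(x)$, is not almost everywhere zero. Then $g(u,y)\ne g(u',y)$ for almost every $y$, and
$$f(x,y)=b(y)\varphi(x)+c(y),\qquad b\ne0\ \text{a.e.} \tag{15}$$

Fix this representation for all $n$, and put $S=\varphi(X)$. The variable $S$ is not constant, since $Z$ is not a function of $Y$. Let
$$\hat s_n(u,y)=\frac{g_n(u,y)-c(y)}{b(y)}=E[S|U_n=u,Y=y].$$
Substitute (15) into (14), and fix typical $u',x,x'$ with $\varphi(x)\ne\varphi(x')$. This gives functions $\psi_n,e_n$ such that
$$\hat s_n(u,y)=\psi_n(u)/b(y)^2+e_n(y)\quad\text{a.e.} \tag{16}$$
Also, (13) at a fixed typical $y$ shows that $k_n(u,x)$ depends on $x$ only through $\varphi(x)$. Hence $U_n-S-X$.

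*Step 3: the limit $D_n\to0$.* Realize all $U_n$ on one probability space with $X$. Along a subsequence, the conditional distortion given $Y=y$ tends to zero for almost every $y$. The law of $(X,U_n)$ given $Y=y$ has the positive density $p(y|X)/p(y)$ with respect to its unconditional law, and this density does not depend on $n$. Therefore, for almost every $y$,
$$\hat s_n(U_n,y)\to S\quad\text{in probability.} \tag{17}$$

By (16), $b(y)^2\hat s_n(U_n,y)-b(y')^2\hat s_n(U_n,y')$ is deterministic. So is its limit $(b(y)^2-b(y')^2)S$. Hence $|b|$ is constant, and we rescale $\varphi$ so that $|b|=1$. It remains to show that $\varphi$ is affine.

Fix a typical $y_0$ and put $d_n(y)=e_n(y)-e_n(y_0)$. By (16) and (17), $d_n(y)\to0$. Comparing (13) at $y$ and at $y_0$ gives
$$\log\frac{q_n(y|U_n)}{q_n(y_0|U_n)}=2\lambda_nd_n(y)\,\hat s_n(U_n,y_0)+\zeta_n(y), \tag{18}$$
where $\zeta_n(y)$ is deterministic.

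Let $p_s(y)=E[p(y|X)\,|\,S=s]$, which is positive and bounded. By the Markov chain, $q_n(y|U_n)=E[p_S(y)|U_n]$. For any bounded continuous $v$,
$$E|q_n(y|U_n)-p_S(y)|\le2E|p_S(y)-v(\hat s_n(U_n,y_0))|\ \longrightarrow\ 2E|p_S(y)-v(S)|.$$
The limit can be made arbitrarily small, so $q_n(y|U_n)\to p_S(y)$ in probability.

The two coefficients in (18) are then bounded. Otherwise, normalizing them and passing to a limit would give a nontrivial affine relation for the nonconstant variable $S$. For the same reason their limit point is unique. So for almost every $y$ we have $2\lambda_nd_n(y)\to\eta(y)$, $\zeta_n(y)\to\zeta(y)$, and
$$p_S(y)=p_S(y_0)\,e^{\eta(y)S+\zeta(y)}\quad\text{a.s.} \tag{19}$$

The function $\eta$ is not almost everywhere constant. If it were, (19) would factor and $S$ would be independent of $Y$. But $E[\,\cdot\,|Y]$ is injective on square-integrable functions of $X$, since it multiplies the $j$th Hermite coefficient by $\rho^j\ne0$. Every bounded function of $S$ would then be constant.

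*Step 4: $S$ is not confined to a lattice.* Suppose that $S\in\mathcal L=s_0+\Delta\mathbb Z$ almost surely, with $\Delta>0$. Since $E\operatorname{Var}(S|Y)<\infty$, we have $R_c\le H(S|Y)<\infty$. Thus $R_c$ has a finite limit at zero, and the subgradient inequality gives
$$\lambda_nD_n/2\le R_c(D_n/2)-R_c(D_n)\to0 .$$

An $\mathcal L$-valued variable whose mean is at distance $d$ from $\mathcal L$ has variance at least $d(\Delta-d)\ge d\Delta/2$. Consequently $\lambda_nE\operatorname{dist}(\hat s_n(U_n,Y),\mathcal L)\to0$. As in Step 3, along a subsequence, $\lambda_n\operatorname{dist}(\hat s_n(U_n,y),\mathcal L)\to0$ in probability for almost every $y$. For two such values $y,y'$, (16) gives
$$\lambda_n\operatorname{dist}\big(d_n(y)-d_n(y'),\,\Delta\mathbb Z\big)\to0 .$$
Since $d_n(y)-d_n(y')\to0$, the nearest point of $\Delta\mathbb Z$ is eventually zero. Hence $\eta(y)=\eta(y')$, a contradiction.

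*Step 5: $\varphi$ is affine.* Each $p_s$ is a mixture of Gaussian densities of variance $1-\rho^2$. It extends to an entire function bounded by a constant times $\exp\big((\operatorname{Im}y)^2/(2(1-\rho^2))\big)$, so it has order at most two.

Choose a set $\Omega$ of full $P_S$-measure such that, for $s\in\Omega$, (19) holds for almost every $y$ and the law of $X$ given $S=s$ is carried by $\varphi^{-1}(s)$. By Step 4, $\Omega$ lies in no lattice, and so it has at least three points. Fix distinct $s_0,s_1\in\Omega$, and for $s\in\Omega$ write $\theta=(s-s_0)/(s_1-s_0)$. By (19) and continuity,
$$\log p_s-\log p_{s_0}=\theta\,(\log p_{s_1}-\log p_{s_0})+\text{const}(s)\quad\text{on }\mathbb R . \tag{20}$$

Differentiate, continue analytically, and compare residues. If $n_s(z)$ is the order of vanishing of $p_s$ at $z\in\mathbb C$, then
$$n_s(z)-n_{s_0}(z)=\theta\,\big(n_{s_1}(z)-n_{s_0}(z)\big).$$
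The left side is an integer. If the last bracket were nonzero for some $z$, then $\Omega$ would lie in a lattice. So $p_{s_0}$ and $p_{s_1}$ have the same zeros. By Hadamard's factorization theorem, their ratio is the exponential of a polynomial of degree at most two.

Now work conditionally on $Y=0$, so that $X\sim\mathcal N(0,1-\rho^2)$. Let $\nu_s$ be the law of $X$ given also $S=s$. With $C=\rho/(1-\rho^2)\neq0$,
$$\int e^{Cxy}\,\nu_s(dx)=e^{y^2/(2(1-\rho^2))}\,\frac{p_s(y)}{p_s(0)} .$$
By (20), there are real constants $a_1,a_2$ such that, for all $s,s'\in\Omega$ and real $\omega$,
$$\int e^{\omega x}\nu_{s'}(dx)=e^{(s'-s)(a_1\omega+a_2\omega^2)}\int e^{\omega x}\nu_s(dx). \tag{21}$$

The laws $\nu_s$ are carried by disjoint sets, so no two of them can both have everywhere positive densities. If $a_2\ne0$, choose distinct $s,s',s''\in\Omega$ with $a_2(s'-s)>0$ and $a_2(s''-s)>0$. By (21), both $\nu_{s'}$ and $\nu_{s''}$ are convolutions of $\nu_s$ with nondegenerate Gaussians, which is impossible.

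So $a_2=0$, and (21) says that $X-a_1S$ is independent of $S$. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian or constant. If $X-a_1S$ were not constant, every $\nu_s$ would again have a positive density. Hence $X=a_1S+\text{const}$, and $a_1\ne0$ because $X$ is not constant. Thus $\varphi$ is affine almost everywhere, and (15) becomes (7). ∎
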